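# Tight Bounds for Sorting Strings with Short Distinguishing Prefixes in the Congested Clique Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far constant-round string sorting extends in the Congested Clique model. Golan and Kraus sort strings on $n$ nodes in $O(1)$ rounds when every node holds $O(n)$ characters. However, the order of the strings depends only on their *distinguishing prefixes*, and good sequential algorithms pay only for these. We therefore let every node hold whole strings of any length, and require only that their distinguishing prefixes have total length $O(n)$ per node.

We prove three tight bounds, over a polynomial alphabet. First, the randomized round complexity of this problem is $\Theta(\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Second, its deterministic round complexity is $\Theta(\log n/\log\log n)$. Finally, even when every node holds only $O(n)$ characters, $\Theta(\alpha(n))$ randomized rounds are necessary and sufficient for sorting with $O(D+n^2/\log n)$ expected messages, where $D$ is the total length of the distinguishing prefixes. The lower bounds are unconditional, and they restrict neither the content of messages nor the local computation.

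## 1 Introduction

A Congested Clique consists of $n$ nodes that work in synchronous rounds. A round lets each ordered pair of nodes pass one word of $O(\log n)$ bits, and local computation is free. Lenzen [15] showed that $O(1)$ rounds suffice to sort $O(n)$ one-word keys per node. Golan and Kraus [12] extended this to the lexicographic sorting of strings with $O(n)$ characters per node.

Total length is a pessimistic measure for string sorting. Once a prefix of a string separates it from all the other strings, the remaining characters are irrelevant. Sequential algorithms are accordingly analyzed in terms of the total length $D$ of these distinguishing prefixes [3].

We ask whether the theorem of Golan and Kraus can be improved in the same way. If the nodes knew where to cut their strings, the improvement would be immediate. We show that finding the cuts has an unavoidable cost, and we determine this cost.

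**Randomized sorting (Sections 3 and 4).** Suppose that the distinguishing prefixes in each node have total length $O(n)$. We sort such an input in $O(\alpha(n))$ rounds, by testing fingerprints of prefixes at lengths taken from the Ackermann hierarchy. Our main result is that every randomized algorithm needs $\Omega(\alpha(n))$ rounds. The same proof applies to the inputs of [12] if the number of messages has to be proportional to $D$.

**Deterministic sorting (Section 5).** Repeatedly doubling the prefix length takes $O(\log n)$ rounds. We improve this to $O(\log n/\log\log n)$ by letting the nodes advance at different speeds, and we prove a matching lower bound.

**The input model.** Characters are integers in $[0..n^{O(1)}]$. Every string is nonempty and is stored entirely in one node. The number of rounds of an algorithm is a worst-case bound. A randomized algorithm must be correct with probability at least $2/3$ on every legal input, and our lower bounds allow shared randomness.

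**Relation to circuit lower bounds.** Lower bounds for explicit problems with $O(n)$ words per node face a circuit complexity barrier [9]. Our bounds avoid it because they concern the traffic between one node and the rest of the network. Either that node has more input than it can send, or the algorithm has a message budget.

### 1.1 Related Work

**Distinguishing prefixes.** Bingmann, Sanders and Schimek [4] approximate distinguishing prefixes on a distributed machine by detecting duplicates among fingerprints of geometrically growing prefixes; see also [14]. Ellert, Fischer and Sitchinava [11] use prefix doubling on the PRAM, and ask whether its logarithmic factor in time can be avoided without more work. We use the same duplicate test with different schedules. Our results settle the Congested Clique analogue of their question, and we make no claim about the PRAM.

**Inverse Ackermann bounds.** Our randomized schedule follows the hierarchy familiar from interval product queries [18, 1]. Lower bounds of this order are known for the chaining problem on the PRAM [8]. Charalampopoulos, Gorbachev, Kociumaka and Pissis [7] recently built suffix arrays in $O(\alpha(n))$ rounds of the Massively Parallel Computation model with linear space. Their string sorting primitive is measured by total length, and our lower bound does not apply to suffix arrays.

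**Rounds versus communication.** Our randomized lower bound builds on round elimination [16], in particular its use for longest prefix matching by Chakrabarti and Regev [6]. It also uses the direct sum argument for information cost [2, 5]. Trade-offs of iterated logarithm type are known for sparse disjointness [17]. The new feature here is that the information budget of a string grows with the length of its match, which produces the Ackermann hierarchy. The deterministic lower bound combines the fooling set for equality with entropy bookkeeping in the spirit of [10].

### 1.2 Our Contribution

For a member $S$ of a sequence of strings, let
$$d(S)=\min\{|S|,\ 1+\max_{S'}\mathsf{LCP}(S,S')\},$$
where $S'$ ranges over the other members, $\mathsf{LCP}$ is the length of the longest common prefix, and an empty maximum is $0$. Let $D_v$ be the sum of $d(S)$ over the strings of node $v$, and let $D=\sum_v D_v$. As in [12], the *rank* of a string is the number of distinct input strings smaller than it.

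**Problem 1 (Sorting with Short Distinguishing Prefixes).** Fix a constant $C\ge1$. The nodes receive strings of arbitrary lengths, with the promise that $D_v\le Cn$ for every node $v$. Every node has to output the ranks of its strings.

We say that the network has *bandwidth* $B$ if a message consists of $B$ words. The default is $B=1$. The two-parameter inverse Ackermann function $\alpha(n;B)$ is defined in Section 2. It is $\Theta(\alpha(n))$ for constant $B$.

**Theorem 2 (Randomized Sorting).** With bandwidth $B$, Problem 1 is solved with high probability in $O(\alpha(n;B))$ rounds. Every randomized algorithm needs $\Omega(\alpha(n;B))$ rounds, even if all strings have length $O(\sqrt{\log n})$.

**Theorem 3 (Deterministic Sorting).** The deterministic round complexity of Problem 1 is $\Theta(\log n/\log\log n)$.

**Theorem 4 (Sorting with Few Messages).** Consider inputs with at most $Cn$ characters per node. They can be sorted with high probability in $O(\alpha(n))$ rounds, using $O(D+n\alpha(n))$ one-word messages in expectation. For any integer $B\ge1$, a randomized algorithm that uses at most $B\cdot(D+n^2/\log n)$ expected one-word messages on every such input needs $\Omega(\alpha(n;B))$ rounds.

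## 2 Preliminaries

We write $[i..j]=\{i,\dots,j\}$ and $x_+=\max\{x,0\}$. Logarithms are binary unless stated otherwise, and $n$ is sufficiently large. Hidden constants may depend on $C$ and on the word size. In the lower bounds we assume that an algorithm obeys its round and bandwidth limits on illegal inputs too, since a node can stay silent instead of breaking them.

**Strings.** The following facts are immediate from the definition of $d$.

**Fact 5.**
1. Cutting every string $S$ to a prefix of length at least $d(S)$ changes neither the ranks nor the values of $d$.
2. We have $d(S)>\ell$ if and only if $|S|>\ell$ and another string $S'$ begins with $S[1..\ell]$. Such a *witness* $S'$ has $d(S')\ge\ell$.

Our algorithms therefore start by cutting all strings to length at most $Cn$.

**Routing and sorting.** If every node is the source and the destination of $O(n)$ words, then all the words can be delivered deterministically in $O(1)$ rounds [15]. We also use the following result.

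**Lemma 6 ([12, Theorem 1]).** Let a sequence of strings be written in an array, of which every node holds a consecutive piece of $O(n)$ characters. In $O(1)$ deterministic rounds, the node holding the first character of each string can learn its rank.

In Appendix A we derive a version that counts messages.

**Lemma 7.** If the array has length $W$, then the task of Lemma 6 takes $O(1)$ rounds and $O(W+n)$ messages. Within the same bounds, it can be reported for every string whether it has a duplicate.

**The Ackermann function.** Let $A_1(i)=2^i$. For $k\ge1$, let $A_{k+1}(0)=2$ and $A_{k+1}(i)=A_k(A_{k+1}(i-1))$. Define
$$\alpha(n;B)=\min\{k\ge1: A_k(B)\ge n\},\qquad \alpha(n)=\alpha(n;1).$$
Each $A_k$ is increasing and at least doubles its argument. Hence $A_{k+1}(i-1)\ge2^i\ge2i$ for $i\ge1$, which gives
$$A_{k+j}(i)\ge A_k(2^ji).\tag{1}$$

**Information.** We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, divergence and total variation distance. Besides the chain rule, we use four standard facts.

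- **(I1)** $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)}$.
- **(I2)** If $W_1,\dots,W_K$ are independent given $Z$, then $\sum_kI(W_k;T\mid Z)\le I(W_1,\dots,W_K;T\mid Z)$.
- **(I3)** If $X$ and $Y$ are independent given $Z$, then $I(X;T\mid Z)\le I(X;T\mid Y,Z)$.
- **(I4)** If $0\le\phi\le1$ and $\mathbb E_Q\phi\le\eta<1$, then $\mathbb E_P\phi\le(\mathrm{KL}(P\|Q)+1)/\log(1/\eta)$.

Fact (I4) follows by applying data processing to a coin of bias $\phi$.

## 3 Randomized Sorting

In this section we prove the upper bounds of Theorems 2 and 4. The algorithm finds $d(S)$ up to a factor of two, cuts the strings, and applies Lemma 7.

Let $Q_0=\{1,2,\dots\}$, and let $Q_k=\{A_k(i):i\ge1\}$ for $k\ge1$. Then $Q_{k+1}\subseteq Q_k$. The algorithm locates $\log d(S)$ first in a sparse set $Q_k$ and then in denser and denser ones. A string pays for many tests only after its distinguishing prefix is known to be long.

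One node chooses a Karp–Rabin fingerprint function $\varphi$ [13] with values of $O(\log n)$ bits and announces it. There are $n^{O(1)}$ prefixes, so with high probability no two different prefixes of equal length collide. Let $\kappa=\alpha(n;B)$, and let $\ell_0$ be the least power of two with $\ell_0\ge\kappa$.

> **Algorithm 1: Randomized sorting**
>
> 1. Initially all strings are active. For $\ell=1,2,4,\dots,\ell_0$:
>    - Every active $S$ with $|S|\ge\ell$ submits $S[1..\ell]$ to a duplicate test.
>    - If $|S|\le\ell$ or the prefix has no duplicate, then $S$ is cut to at most $\ell$ characters and becomes inactive.
> 2. Set $u(S)=A_\kappa(B)$ for every active $S$.
> 3. For $k=\kappa,\kappa-1,\dots,0$, perform *phase* $k$ on the active strings:
>    - The *candidates* of $S$ are the numbers $q\in Q_k$ with $\log\ell_0<q\le u(S)$.
>    - For each candidate with $2^q\le|S|$, submit the key $(q,\varphi(S[1..2^q]))$ to a duplicate test.
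>    - Replace $u(S)$ by the least candidate $q$ such that $2^q\ge|S|$ or its key has no duplicate, if there is one.
> 4. Cut every active $S$ to at most $2^{u(S)}$ characters, and rank all the strings.

**Correctness.** In iteration $\ell$ of step 1, the active strings are exactly those with $d(S)>\ell/2$. This follows by induction from Fact 5, since a witness for $d(S)>\ell$ is itself active. After step 1 the active strings are those with $d(S)>\ell_0$.

**Lemma 8.** If there is no collision, then after phase $k$ the value $u(S)$ is the least $q\in Q_k$ with $2^q\ge d(S)$.

*Proof.* By induction, at the start of the phase every active string has $u(S)\in Q_k$ and $2^{u(S)}\ge d(S)$. Let $q$ be a candidate of $S$ with $2^q<|S|$.

If $d(S)>2^q$, then a witness $S'$ has $d(S')\ge2^q>\ell_0$. So $S'$ is active, has $u(S')\ge q$, and submits the same key. Conversely, a duplicate key provides a witness. Thus a candidate passes the test exactly when $2^q\ge d(S)$. ∎

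Hence every string is cut to a length between $d(S)$ and $2d(S)$, and step 4 returns the correct ranks.

**Complexity.** In steps 1 and 4 a string contributes $O(d(S))$ characters in total. Phase $\kappa$ has at most $B$ candidates. We run one duplicate test for each of them, side by side, which takes $O(1)$ rounds with bandwidth $B$.

Consider a phase $k<\kappa$, and let $u(S)=A_{k+1}(i)$ at its start. The number of elements of $Q_k$ up to $u(S)$ is $A_{k+1}(i-1)$ if $k\ge1$, and $2^i$ if $k=0$.

- If $i=1$, then $S$ submits at most two keys.
- If $i>1$, then $A_{k+1}(i-1)<\log d(S)$ by Lemma 8, so $S$ submits at most $2\log d(S)$ keys.

A node $v$ thus submits $O(D_v)=O(n)$ keys, and the phase takes $O(1)$ rounds by Lemma 7. A node that would exceed this load because of a collision submits nothing. The total is $O(\kappa)$ rounds.

Now let $B=1$. The case $i>1$ requires $k+1\le A_{k+1}(1)<\log d(S)$, so it occurs in fewer than $\log d(S)$ phases. An active string has $d(S)>\kappa$, and so it submits $O(\kappa+\log^2d(S))=O(d(S))$ keys overall. By Lemma 7 the algorithm sends $O(D+n\kappa)$ messages. A collision probability of at most $n^{-2}$ adds only $O(\kappa)$ to the expectation.

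## 4 The Randomized Lower Bound

In this section we prove the lower bounds of Theorems 2 and 4. We first study a game in which Alice has one string and Bob has a trie. The trie branches at only a few positions along Alice's string, and she does not know which ones. Each of her messages must almost ignore some long interval of positions, and we continue the argument inside that interval. We then embed many copies of the game in one sorting instance.

### 4.1 A Two-Party Game

Fix integers $R,\gamma\ge1$. Let $\mathcal T$ be the ordered tree with vertices numbered $1,\dots,\lambda$ in preorder, in which all leaves have depth $R+1$ and the inner vertex numbered $a$ has
$$h(a)=300R\gamma\,2^a$$
children. The tree can be built in preorder, so it is well defined. The subtree of $a$ occupies an interval $J_a$ that starts at $a$. Note that $\lambda>600R\gamma$. We prove the following estimate in Appendix B.

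**Lemma 9.** $2^{\lambda^2}\le A_{2R+4}(300R\gamma+3)$.

**The dictionary.** Fix an integer $K\ge2^{20\lambda}$. A word over $[1..K]$ of length $a-1$ is said to *sit at* vertex $a$. We generate a random set $Y$ of words, starting from the empty word, which sits at the root.

Suppose that $w\in Y$ sits at an inner vertex $a$. Independently for each $k\in[1..K]$, choose a uniform child $b$ of $a$ and a uniform word $w'$ of length $b-a-1$. Add the word $wkw'$, which sits at $b$, and call it the $k$th *successor* of $w$.

Words of $Y$ that sit at leaves are *terminal*. There are $K^{R+1}$ of them, and none is a prefix of another.

**The distributions.** Let $X$ be uniform in $[1..K]^\lambda$ and independent of $Y$, and put $Z_a=X[1..a-1]$. Define $\nu_a$ as the law of $(X,Y)$ conditioned on $Z_a\in Y$.

For a fixed word $z$, the event $z\in Y$ prescribes the choices on the path to $z$ and no others. Its probability depends only on $|z|$. This gives three properties.

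- **(P1)** Under $\nu_a$, the string $X$ is uniform.
- **(P2)** Under $\nu_a$ and given $Z_a$, the inputs $X$ and $Y$ are independent. For an inner vertex $a$, the $K$ successors of $Z_a$ are also mutually independent given $Z_a$, and keep their original laws.
- **(P3)** If $b$ is a child of $a$, then $\nu_b$ is $\nu_a$ conditioned on $Z_b\in Y$.

Let $V$ equal $a\in[2..\lambda]$ with probability $2^{-a}$, and equal $1$ otherwise. Then $\Pr[V=a]\ge2^{-a}$ for all $a$, and $\mathbb EV\le2$. Let $\nu$ be the mixture obtained by drawing $(X,Y)$ from $\nu_V$. A subscript $a$ on $I$, $\mathbb E$ or $\Pr$ refers to $\nu_a$.

**Protocols.** Alice receives $X$ and Bob receives $Y$. Both may use public and private coins. An *exchange* is a message of Alice followed by a message of Bob. Let $\Pi_t$ consist of the public coins and the first $t$ exchanges, and let $\Pi=\Pi_R$.

The probability of a partial transcript factors into a function of $X$ times a function of $Y$. We use two standard consequences.

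- **(R1)** Given $X$ and the transcript so far, the law of Alice's next message does not depend on the input distribution.
- **(R2)** Under $\nu_a$, given $Z_a$ and any partial transcript, $X$ is independent of $Y$. If Bob speaks next, then $X$ is also independent of his message.

**Lemma 10.** No protocol with $R$ exchanges satisfies both of the following.
1. Under $\nu$, both $I(X;\Pi\mid Y)$ and $I(Y;\Pi\mid X)$ are at most $\gamma\log K$.
2. For every leaf $e$, under $\nu_e$ the last message equals $e$ with probability at least $3/5$.

For the proof, fix a protocol that satisfies condition 1.

**Lemma 11.** For every vertex $a$, both $I_a(X;\Pi\mid Z_a)$ and $I_a(Y;\Pi\mid Z_a)$ are at most $2^a\gamma\log K$.

*Proof.* The transcript is independent of $V$ given $(X,Y)$. Therefore
$$2^{-a}I_a(X;\Pi\mid Y)\le I(X;\Pi\mid Y,V)\le I(X,V;\Pi\mid Y)=I(X;\Pi\mid Y)\le\gamma\log K,$$
and the same holds with $X$ and $Y$ exchanged. By (P2) and (I3), and since $Z_a$ is a function of $X$,
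$$I_a(X;\Pi\mid Z_a)\le I_a(X;\Pi\mid Y,Z_a)\le I_a(X;\Pi\mid Y),\qquad I_a(Y;\Pi\mid Z_a)\le I_a(Y;\Pi\mid X).\qquad∎$$

For an inner vertex $a$, let $\delta_t(a)$ be the maximum, over the children $b$ of $a$, of the total variation distance between the laws of $(X,\Pi_t)$ under $\nu_a$ and under $\nu_b$. The next lemma eliminates one exchange.

**Lemma 12.** Every vertex $a$ of depth $t<R$ has a child $b$ with $\delta_{t+1}(b)\le\delta_t(a)+\frac1{20R}$.

*Proof.* Let $\Pi'$ be $\Pi_t$ followed by Alice's next message.

*Choosing the child.* The intervals $J_b$ of the children of $a$ are disjoint and lie after $a$. The chain rule and Lemma 11 give
$$\sum_bI_a(X[J_b];\Pi'\mid Z_b)\le I_a(X;\Pi\mid Z_a)\le2^a\gamma\log K.$$
There are $h(a)$ terms, so we can fix a child $b$ with
$$I_a(X[J_b];\Pi'\mid Z_b)\le\frac{\log K}{300R}.\tag{2}$$
Let $e$ be any child of $b$. Write $Z=Z_b$ and $T=X[b..e-1]$, so that $T$ is a part of $X[J_b]$. We have to bound the distance $\varepsilon$ between the laws of $(X,\Pi_{t+1})$ under $\nu_b$ and under $\nu_e$.

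*The likelihood ratio.* For every $z$ and every word $s$ of length $e-b$,
$$\Pr\nolimits_b[zs\in Y\mid Z=z]=p,\qquad\text{where }p=\frac1{h(b)K^{e-b-1}}.$$
Define
$$\rho(z,s,\tau)=\frac1p\Pr\nolimits_b[zs\in Y\mid Z=z,\ \Pi_{t+1}=\tau].$$
By (P3) and (R2), whenever $x$ begins with $zs$,
$$\Pr\nolimits_e[X=x,\Pi_{t+1}=\tau]=\rho(z,s,\tau)\,\Pr\nolimits_b[X=x,\Pi_{t+1}=\tau].$$
Hence $\varepsilon=\mathbb E_b(1-\rho(Z,T,\Pi_{t+1}))_+$. We average out Bob's last message by setting
$$\phi(z,s,\tau')=\mathbb E_b\big[(1-\rho(z,s,\Pi_{t+1}))_+\ \big|\ Z=z,\ \Pi'=\tau'\big],$$
with $\phi=0$ if the condition has probability zero. By (R2) we have $\varepsilon=\mathbb E_b\phi(Z,T,\Pi')$. Let $\bar\phi(z,\tau')$ be the average of $\phi(z,s,\tau')$ over a uniform $s$.

*Bob reveals little about a typical successor.* Let $W_1,\dots,W_K$ be the successors of $Z$. Under $\nu_b$, let $\Delta_k(z,\tau)$ be the total variation distance between the law of $W_k$ given $Z=z$ and its law given $Z=z$ and $\Pi_{t+1}=\tau$. Since $zs\in Y$ means $W_{s[1]}=zs$,
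$$\frac1{K^{e-b}}\sum_s|1-\rho(z,s,\tau)|=\frac{h(b)}K\sum_s\Big|p-\Pr\nolimits_b[W_{s[1]}=zs\mid z,\tau]\Big|\le\frac{2\lambda}K\sum_k\Delta_k(z,\tau).$$
We take expectations and apply (I1), concavity of the square root, (I2) and Lemma 11:
$$\mathbb E_b\bar\phi(Z,\Pi')\le2\lambda\sqrt{\frac{I_b(Y;\Pi\mid Z)}K}\le2\lambda\sqrt{\frac{2^\lambda\gamma\log K}K}\le K^{-1/3}.$$
The last step uses $4\lambda^2\gamma2^\lambda\le2^{2\lambda}\le K^{1/10}$ and $\log K\le K^{1/5}$.

Let $\phi^*$ equal $\phi$ where $\bar\phi\le K^{-1/6}$, and $0$ elsewhere. By Markov's inequality,
$$\varepsilon\le K^{-1/6}+\mathbb E_b\phi^*(Z,T,\Pi').$$

*Alice has not singled out her successor.* By (R1), the laws of $(X,\Pi')$ under $\nu_a$ and $\nu_b$ are within distance $\delta_t(a)$. Thus $\mathbb E_b\phi^*\le\delta_t(a)+\mathbb E_a\phi^*$.

For every $(z,\tau')$, the average of $\phi^*$ over a uniform $s$ is at most $K^{-1/6}$. Apply (I4) with $Q$ uniform and with $P$ the law of $T$ given $(z,\tau')$ under $\nu_a$. By (P1), the expectation of $\mathrm{KL}(P\|Q)$ is $I_a(T;\Pi'\mid Z)$. So (2) gives
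$$\mathbb E_a\phi^*\le\frac{I_a(T;\Pi'\mid Z)+1}{\frac16\log K}\le\frac1{50R}+\frac6{\log K}.$$
Since $\log K\ge20\lambda>12000R$, we conclude that
$$\varepsilon\le\delta_t(a)+\frac1{50R}+\frac6{\log K}+K^{-1/6}\le\delta_t(a)+\frac1{20R}.\qquad∎$$

*Proof of Lemma 10.* By (P1) we have $\delta_0(1)=0$. Applying Lemma 12 $R$ times gives a vertex $a$ of depth $R$ with $\delta_R(a)\le1/20$. Take two children $e\ne e'$ of $a$, which are leaves. The laws of $\Pi$ under $\nu_e$ and $\nu_{e'}$ are within distance $1/10$.

By condition 2, the last message equals $e$ with probability at least $3/5$ under $\nu_e$, and at most $2/5$ under $\nu_{e'}$. This is a contradiction. ∎

### 4.2 From the Game to Sorting

Consider an algorithm with $r\ge1$ rounds. Put $R=r+1$, let $\gamma\ge26R$ be an integer, and assume that $n\ge2^{\lambda^2}$. Set $K=\lfloor n^{1/(2R+2)}\rfloor$. Then
$$K\ge2^{20\lambda},\qquad K^{R+1}\le\sqrt n,\qquad n\le K^{4R+4}\le K^{6R}.$$

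**The hard input.** Let $1\le m\le n/(32R)$. We call the first $\lfloor n/2\rfloor$ nodes *query nodes*. The distribution $\mathcal D_m$ consists of $m$ independent groups of strings. Group $u\in[1..m]$ is generated as follows.

1. Draw $Y^u$ from the marginal of $\nu$. Node $\lfloor n/2\rfloor+u$ receives the strings $u\,w\,0$ and $u\,w\,(K+1)$ for every terminal word $w$ of $Y^u$.
2. Independently for every query node $v$, draw $X_v^u$ from $\nu$ conditioned on $Y^u$. Node $v$ receives the string $u\,X_v^u$.

All strings have length at most $\lambda+1\le\sqrt{\log n}+1$. A node that is not a query node holds at most $2\sqrt n(\lambda+1)\le n$ characters. A group has at most $n$ strings, and the value $d(S)$ depends only on the group of $S$.

**Lemma 13.** Every string $S$ of a query node has $\mathbb E\,d(S)\le8R$. Moreover, fix any outcome of one group. With probability at least $14/15$ over the other groups, all nodes have $D_v\le n$.

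*Proof.* Let $S=uX$, and draw the mixture index $V$ together with $X$. Condition on $V=a$, on $Y^u$, on $X[1..a-1]$, and on the other strings of the group. By (P1) and (P2), $X[a..\lambda]$ is still uniform. A union bound over the possible witnesses gives
$$\Pr[d(S)>a+j]\le nK^{-j}\le K^{4R+4-j}.$$
Hence $\mathbb E\,d(S)\le\mathbb EV+4R+6\le8R$.

For a query node $v$, the other groups contribute to $D_v$ a sum of independent terms in $[0,\lambda+1]$, with mean at most $8Rm\le n/4$. By Hoeffding's inequality, this sum exceeds $n/2$ with probability at most $\exp(-n/(32\log n))$. The fixed group adds at most $\lambda+1\le n/2$. A union bound over the nodes completes the proof. ∎

Let $\Gamma_v$ be the record of all the messages that $v$ sends or receives, with their rounds and endpoints.

**Lemma 14.** Suppose that the algorithm is correct with probability at least $2/3$ on every input in the support of $\mathcal D_m$ in which all nodes have $D_v\le n$. Then, under $\mathcal D_m$, every query node $v$ has
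$$H(\Gamma_v)>\frac{\gamma m\log K}2\ge\frac{\gamma m\log n}{12R}.$$

*Proof.* Suppose that $H(\Gamma_v)\le\frac12\gamma m\log K$. Write $\Gamma=\Gamma_v$ and $X^u=X_v^u$. We construct a protocol that contradicts Lemma 10, using the embedding of [2, 5].

The public coins determine a uniform $u\in[1..m]$, the coins $\omega$ of the algorithm, and the values $X^{<u}$ and $Y^{>u}$. The players set $(X^u,Y^u)=(X,Y)$. Alice privately samples $X^{>u}$ given $Y^{>u}$. Bob privately samples $Y^{<u}$ given $X^{<u}$, and then the strings of all the other query nodes. If $(X,Y)\sim\nu$, then for every $u$ the resulting input has law $\mathcal D_m$.

Alice simulates $v$ and Bob simulates all the other nodes, which takes $r$ exchanges. In exchange $R$, Alice sends the computed rank of $uX$, which we may assume is below $n^2$. Bob knows every other string in groups $1,\dots,u$, so a correct rank tells him which of them are smaller than $uX$. He looks for a terminal word $w$ of $Y$ such that $u\,w\,0$ is smaller than $uX$ and $u\,w\,(K+1)$ is not. He replies $|w|+1$, or $1$ if he finds no such word.

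*Condition 2.* Let $e$ be a leaf. Under $\nu_e$ the string $X$ begins with a terminal word of length $e-1$. If the rank is correct, this is the only word that passes Bob's test. By Lemma 13 the reply is $e$ with probability at least $\frac{14}{15}\cdot\frac23>\frac35$.

*Condition 1.* By (I3) and the chain rule,
$$I(X;\Pi_r\mid Y)=\frac1m\sum_uI(X^u;\Gamma\mid X^{<u},Y^{\ge u},\omega)\le\frac1m\sum_uI(X^u;\Gamma\mid X^{<u},Y^{\le m},\omega)\le\frac{H(\Gamma)}m,$$
$$I(Y;\Pi_r\mid X)=\frac1m\sum_uI(Y^u;\Gamma\mid X^{\le u},Y^{>u},\omega)\le\frac1m\sum_uI(Y^u;\Gamma\mid X^{\le m},Y^{>u},\omega)\le\frac{H(\Gamma)}m.$$
The last exchange has entropy at most $2\log n+\log\lambda\le13R\log K\le\frac\gamma2\log K$. So both information costs are at most $\gamma\log K$, which contradicts Lemma 10. ∎

We can now complete the proofs of Theorems 2 and 4.

*Proof of the lower bounds.* Let $\gamma=c_1Br^3$, where $c_1$ is a sufficiently large integer constant. Suppose that $n\ge2^{\lambda^2}$.

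For Theorem 2, take $m=\lfloor n/(32R)\rfloor$. The bandwidth limit gives
$$H(\Gamma_v)=O(Brn\log n)=O(Br^2m\log n),$$
which contradicts Lemma 14.

For Theorem 4, take $m=\lfloor n/\log n\rfloor$. Every input in the support of $\mathcal D_m$ has at most $n$ characters per node. By Lemma 13, $\mathbb ED+n^2/\log n=O(rmn)$. So some query node $v$ sends or receives $O(Brm)$ messages in expectation. A message, with its round and endpoints, is encoded in $O(\log n)$ bits. Hence $H(\Gamma_v)=O(Brm\log n)$, which again contradicts Lemma 14.

In both cases we must therefore have $n<2^{\lambda^2}$. By Lemma 9 and (1), for some integer constant $c_2$,
$$n<A_{2r+6}(c_2Br^4)\le A_{2r+6+\lceil\log(c_2r^4)\rceil}(B).$$
Thus $\alpha(n;B)=O(r)$. ∎

## 5 Deterministic Sorting

In this section we prove Theorem 3.

### 5.1 Upper Bound

We let the tested prefixes grow by a factor of $g=\lceil\log^{1/5}n\rceil$. A node may then need about $g$ rounds for one length, and different nodes may be slow at different lengths. So the nodes do not wait for each other. They upload prefixes at their own pace to a store that is spread over the network, and the store keeps them for a short time.

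For $g^j\le|S|$, the *job* $(S,j)$ is to upload $S[1..g^j]$. Let $J=\lceil\log_g(Cn)\rceil$ and $P=\lceil4Cg\rceil$.

> **Algorithm 2: Deterministic sorting**
>
> 1. Release all the jobs $(S,0)$.
> 2. For $t=0,1,\dots,J+P$, perform *stage* $t$:
>    - Every node uploads the next $n$ characters of its released jobs, or all of them if fewer remain.
>    - The store deletes the characters uploaded before stage $t-P$.
>    - Every fully stored job $(S,j)$ whose content equals that of another fully stored job becomes *matched*. The first time this happens, $(S,j+1)$ is released, if it exists.
> 3. Let $j(S)$ be the largest $j$ for which $(S,j)$ is matched, or $-1$ if there is none. Cut every $S$ to at most $g^{j(S)+1}$ characters, and rank all the strings.

**Correctness.** If $(S,j)$ is matched, then $d(S)\ge g^j$. So the released jobs of $S$ have total length at most $2g\,d(S)$, and a node uploads at most $2Cgn$ characters overall.

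Call a node *busy* in a stage if its upload leaves some released job unfinished. A busy node uploads $n$ characters, so each node is busy in at most $2Cg$ stages. Also, by induction on $j$, no character of $(S,j)$ is uploaded before stage $j$.

**Lemma 15.** If two input strings $S$ and $S'$ share a prefix of length $g^j$, then $(S,j)$ and $(S',j)$ become matched.

*Proof.* Let $t_0<t_1<\cdots$ be the stages in which neither of the two owners is busy. At most $P$ stages are missing from this list, so $t_i\le i+P$ for all $i\le J$. We show by induction on $i\le j$ that $(S,i)$ and $(S',i)$ are matched by the end of stage $t_i$.

Both jobs are released before stage $t_i$, so both are fully uploaded by that stage. Their characters were uploaded no earlier than stage $i\ge t_i-P$, so none has been deleted. Thus both jobs are fully stored in stage $t_i$, and they are matched. ∎

By Lemma 15 and Fact 5, we have $d(S)\le g^{j(S)+1}\le g\,d(S)$. So step 3 is correct, and it involves $O(gn)$ characters per node.

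**Complexity.** In each stage we number the uploaded characters consecutively, using prefix sums of the loads of the nodes. Character number $i$ is stored in node $1+(i\bmod n)$, tagged with its job and its position. This takes $O(1)$ rounds.

Let $W_t$ be the size of the store at the test of stage $t$. Every node stores at most $W_t/n+P+1\le f_tn$ characters, where $f_t=\lceil W_t/n^2\rceil+1$. For the test, every node simulates $f_t$ virtual nodes, so one virtual round costs $O(f_t^2)$ real rounds.

The virtual clique sorts the characters by their tags, which lays out the jobs as an array of strings. It then applies Lemma 7, treating the triple ($j$, position, character) as one symbol. In this way a partly stored job never equals a fully stored one, and the owners ignore the answers for partly stored jobs. An owner has $O(n)$ released jobs, so the answers can be routed back. The test thus takes $O(f_t^2)$ rounds. In the same way, step 3 takes $O(g^2)$ rounds.

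A character is stored for at most $P+1$ stages, so $\sum_tW_t\le(P+1)\cdot2Cgn^2=O(g^2n^2)$. The total number of rounds is
$$O\Big(g^2+\sum_tf_t^2\Big)=O\Big(g^2+J+P+\Big(\sum_tW_t/n^2\Big)^2\Big)=O(J+g^4)=O\Big(\frac{\log n}{\log\log n}\Big).$$

### 5.2 Lower Bound

In this subsection let
$$g=\lceil\log^2n\rceil,\quad R=\Big\lfloor\frac{\log n}{2\log g}\Big\rfloor,\quad m=g^R\le\sqrt n,\quad\Delta=\Big\lfloor\frac n{\log n}\Big\rfloor,\quad L=\Delta+m+1.$$
Let $\Omega=[1..n]^n$. Alice simulates one node, which holds the strings $i\,x_i$ for $i\in[1..m]$, where $x_i\in\Omega$. Bob simulates all the other nodes. One of them holds the strings $i\,y_i$, where $y_i\in\Omega$, and the rest hold nothing.

The input is legal if $\sum_i\mathsf{LCP}(x_i,y_i)\le n-2m$. In that case $x_i\ne y_i$ for all $i$, and the rank of $i\,x_i$ tells whether $x_i$ is smaller than $y_i$.

Suppose that a deterministic algorithm uses at most $R-1$ rounds. We add a round $R$ in which Alice sends her ranks. In every round, the communication in each direction takes at most $n^M$ values, where $M=O(n)$.

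The *density* of a set $F\subseteq\Omega^U$ is $|F|/|\Omega^U|$. We first show that a dense set contains mostly tuples that have short common prefixes with any given tuple.

**Lemma 16.** Let $|U|\le m$, let $G\subseteq\Omega^U$ have density at least $n^{-\Delta}/8$, and let $z\in\Omega^U$. A uniform $z'\in G$ has $\sum_{i\in U}\mathsf{LCP}(z_i,z_i')\ge L$ with probability at most $8/n$.

*Proof.* For such a $z'$ there are integers $\ell_i\ge0$ with sum $L$ such that $z_i'$ and $z_i$ agree on their first $\ell_i$ characters. There are at most $(L+1)^m\le n^m$ choices of these integers, and each defines a set of density $n^{-L}$. The probability is thus at most $8n^{\Delta+m-L}=8/n$. ∎

The adversary keeps a shrinking set of pairs that may still be equal, and forces early mismatches in all the other pairs.

**Lemma 17.** For every $t\in[0..R]$ there are a set $U\subseteq[1..m]$ of size $g^{R-t}$, a set $F\subseteq\Omega^U$ of density at least $n^{-\Delta}$, and extensions $x(z),y(z)\in\Omega^m$ of every $z\in F$, with the following properties.
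1. All the inputs $(x(z),y(z'))$ with $z,z'\in F$ have the same transcript in the first $t$ rounds.
2. For all $z,z'\in F$, we have $\sum_{i\notin U}\mathsf{LCP}(x(z)_i,y(z')_i)\le tL$.

*Proof.* For $t=0$ take $F=\Omega^m$. Assume the claim for some $t<R$. By property 1, Alice's message in round $t+1$ is a function $a(z)$, and Bob's is a function $b(z')$.

We measure entropy in base $n$. For a random $W\in\Omega^{U'}$, define its *deficiency* given $O$ as $\operatorname{def}(W\mid O)=n|U'|-H(W\mid O)$. Let $Z$ be uniform in $F$. Both $\operatorname{def}(Z\mid a(Z))$ and $\operatorname{def}(Z\mid b(Z))$ are at most $\Delta+M$.

Split $U$ into $g$ equal parts. By subadditivity of entropy, there is a part $U'$ such that the restriction $W=Z|_{U'}$ satisfies
$$\operatorname{def}(W\mid a(Z))+\operatorname{def}(W\mid b(Z))\le2(\Delta+M)/g.$$

Let $Z'$ be a copy of $Z$ that is conditionally independent of $Z$ given $W$. The completions of $W$ within $F$ form a subset of $\Omega^{U\setminus U'}$. With probability at least $7/8$, this subset has density at least $n^{-\Delta}/8$. So by Lemma 16, with probability at least $3/4$,
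$$\sum_{i\in U\setminus U'}\mathsf{LCP}(Z_i,Z_i')<L.$$
In this event, let $T$ list, for each $i\in U\setminus U'$, the first position where $Z_i$ and $Z_i'$ differ and their two characters there. These positions exist since $L<n$. Otherwise let $T=\bot$. Then $H(T)\le3m+1$.

Put $O=(a(Z),b(Z'),T)$. The two messages are independent given $W$, so
$$I(W;b(Z')\mid a(Z))\le I(W;b(Z'))\le\operatorname{def}(W\mid b(Z'))=\operatorname{def}(W\mid b(Z)).$$
The chain rule now gives
$$\operatorname{def}(W\mid O)\le2(\Delta+M)/g+3m+1\le\Delta/2.$$
By Markov's inequality, the values $o$ with $\operatorname{def}(W\mid O=o)\le\Delta$ have total probability at least $1/2$. Fix such a value with $T\ne\bot$, and let $F'$ be the support of $W$ given $O=o$. Its density is at least $n^{-\Delta}$.

For each $w\in F'$, choose an outcome $(z,z')$ of $(Z,Z')$ with $W=w$ and $O=o$, and set $x'(w)=x(z)$ and $y'(w)=y(z')$. Both messages of round $t+1$ are fixed by $o$, so property 1 holds.

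For $i\in U\setminus U'$, the value $T$ fixes a position and two different characters. Every $x'(w)_i$ has the first character at that position, and every $y'(w')_i$ has the second. These indices therefore add less than $L$ to the sum in property 2. ∎

We can now complete the proof of Theorem 3.

*Proof of the lower bound.* Apply Lemma 17 with $t=R$, so that $U=\{i\}$. By Lemma 16 there are $z,z'\in F$ with $\mathsf{LCP}(z_i,z_i')<L$.

In each of the inputs $(x(z),y(z'))$ and $(x(z'),y(z))$, the sum of the $\mathsf{LCP}$ values is at most $(R+1)L=O(n/\log\log n)$. So both inputs are legal. They have the same transcript, which includes Alice's ranks, but they order the $i$th pair in opposite ways. This is a contradiction, so every deterministic algorithm needs at least $R=\Omega(\log n/\log\log n)$ rounds. ∎

## References

1. N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.
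2. B. Barak, M. Braverman, X. Chen and A. Rao. How to compress interactive communication. STOC 2010.
3. J. L. Bentley and R. Sedgewick. Fast algorithms for sorting and searching strings. SODA 1997.
4. T. Bingmann, P. Sanders and M. Schimek. Communication-efficient string sorting. IPDPS 2020. arXiv:2001.08516.
5. M. Braverman and A. Rao. Information equals amortized communication. FOCS 2011.
6. A. Chakrabarti and O. Regev. An optimal randomised cell probe lower bound for approximate nearest neighbour searching. FOCS 2004.
7. P. Charalampopoulos, E. Gorbachev, T. Kociumaka and S. P. Pissis. Stringology in MPC: Suffix array and applications in $O(1)$ rounds. arXiv:2612.36423, 2026.
8. S. Chaudhuri and J. Radhakrishnan. The complexity of parallel prefix problems on small domains. FOCS 1992.
9. A. Drucker, F. Kuhn and R. Oshman. On the power of the congested clique model. PODC 2014.
10. J. Edmonds, R. Impagliazzo, S. Rudich and J. Sgall. Communication complexity towards lower bounds on circuit depth. Computational Complexity, 2001.
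11. J. Ellert, J. Fischer and N. Sitchinava. LCP-aware parallel string sorting. Euro-Par 2020. arXiv:2006.02219.
12. S. Golan and M. Kraus. String problems in the Congested Clique model. CPM 2025. arXiv:2504.08376.
13. R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. IBM Journal of Research and Development, 1987.
14. F. Kurpicz, P. Mehnert, P. Sanders and M. Schimek. Scalable distributed string sorting. arXiv:2404.16517, 2024.
15. C. Lenzen. Optimal deterministic routing and sorting on the congested clique. PODC 2013.
16. P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. Journal of Computer and System Sciences, 1998.
17. M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. FOCS 2013.
18. A. C. Yao. Space-time tradeoff for answering range queries. STOC 1982.

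## A Sorting with Few Messages

*Proof of Lemma 7.* One node collects the lengths of the pieces, and returns $W$ and the prefix sums. Assume $W>0$. Let $n'=\min\{n,\lceil\sqrt{W+n}\rceil\}$ and $q=\lceil W/n'\rceil=O(n')$.

The $i$th character travels, with its index and a start-of-string flag, first to node $1+(i\bmod n)$ and then to node $\lceil i/q\rceil$. Every source and every destination handles $O(n)$ consecutive indices, so each link carries $O(1)$ characters in each hop.

The first $n'$ nodes apply Lemma 6 among themselves. Since $n'\ge\sqrt n$, the word size changes by only a constant factor. This takes $O(1)$ rounds and $O(n'^2)=O(W+n)$ messages.

To find duplicates, a string of rank $\rho$ that starts at index $i$ creates the pairs $(\rho,0)$, $(\rho,i)$ and $(\rho,W+1)$. The same nodes rank all these pairs. The ranks of the first and third pair differ by one more than the number of copies of the string. All the answers return along the original routes. ∎

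## B The Size of the Tree

*Proof of Lemma 9.* Let $h_0=300R\gamma$. If a vertex of height $j$ has number $a$, then the first number after its subtree is $f_j(a)$, where
$$f_0(a)=a+1,\qquad f_{j+1}(a)=f_j^{(h(a))}(a+1),$$
and the superscript denotes iteration. Each $f_j$ is increasing and satisfies $f_j(a)>a$.

We claim that $f_j(a)\le A_{2j+1}(a)$ for all $a\ge h_0$. This is clear for $j=0$. For the inductive step put $k=2j+1$. We have $a+1\le A_{k+1}(a)$ and
$$a+h(a)\le a+a2^a\le A_2(a-1)\le A_{k+2}(a-1).$$
Therefore
$$f_{j+1}(a)\le A_k^{(h(a))}(A_{k+1}(a))=A_{k+1}(a+h(a))\le A_{k+1}(A_{k+2}(a-1))=A_{k+2}(a),$$
which proves the claim.

Now let $k=2R+3$. Then $\lambda<f_{R+1}(1)\le f_{R+1}(h_0)\le A_k(h_0)$, and so
$$2^{\lambda^2}\le2^{2^\lambda}\le A_k^{(3)}(h_0)\le A_k^{(3)}(A_{k+1}(h_0))=A_{k+1}(h_0+3).\qquad∎$$
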